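# Termination by Renaming: A Short Proof for Acyclic, Separated Multi-Case Data-Aware BPMN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware BPMN processes (DABs), introduced by Calvanese, Ghilardi, Gianola, Montali and Rivkin, run many cases over a read-only catalog and a shared repository. Their main theorem says that backward reachability terminates on DABs with an acyclic catalog, multiset insertion, and updates that keep case data separated from repository data, provided that the cases are bounded in number or do not use their identifiers. We give a short, self-contained proof. Unfolding the foreign keys embeds every finite catalog in one structure of nested tuples of names. There each stored tuple can be renamed independently of the others, and Dickson's lemma finishes the argument. The original assumption that the property is separated is not needed. We read two hypotheses as the original proof does, and show that the theorem fails under their literal wording. We also reprove soundness and completeness for the array-based translation of DABs.

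## 1 Introduction

Whether a business process is correct depends on its data as well as on its control flow. The data are seldom known at design time, so one wants to verify the process for every content of the underlying database. This problem has been studied for database-driven and artifact systems [3,9,14], and through the SMT-based model checking of array-based systems [4,8,12].

Calvanese, Ghilardi, Gianola, Montali and Rivkin [5] carried the latter approach over to BPMN; the single-case version appeared in [6]. They translate their DABs into array-based systems and check safety with a backward reachability procedure, BackReach. Their main result [5, Theorems 4 and 5] gives syntactic conditions under which BackReach terminates, although the catalog, the repository and even the number of cases may be unbounded.

The known proof follows the formulae that the procedure generates. It defines a class of *strongly local* formulae. For each of four kinds of update, it computes a preimage, eliminates quantifiers in a model completion, and brings the result back into that class. It then invokes a separate termination theorem for local formulae. The full computations and that theorem are in [4] (see also [8]), and later work inherits its terminating classes from there [11]. For a related model, Deutsch, Li and Vianu [9,14] obtain decidability by counting isomorphism types of stored tuples. Their main task is to show that the resulting symbolic runs faithfully represent actual runs.

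In this work we argue on actual runs, in three steps.

1. If foreign keys are acyclic, an identifier can be replaced by a tuple of bounded depth that lists everything it refers to. All runs then take place in one explicit structure, whose symmetries include all permutations of names.
2. An admissible update never compares or combines data from two stored tuples. It can therefore be replayed after each tuple has been renamed by its own permutation.
3. If BackReach ran forever, there would be snapshots at every distance from the property. By Dickson's lemma, a distant one would contain a nearer one up to such renamings, and could copy its shorter run.

This removes the locality classes, the four preimage computations and the termination theorem for local formulae, and it needs no symbolic runs. It also gives more, since the property need not be separated.

Several ingredients are borrowed. Counting types of tuples comes from [9,14], and combining monotonicity with a well-quasi-order is the method of [1], also used in [4,12]. Orbits under renaming are standard in nominal sets [2]. Our unfolding is a concrete substitute for the amalgamation of [3] and the model completions of [4], and is close to the foreign-key navigation of [9]. Our treatment of properties resembles that of global variables in [14].

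Two hypotheses of [5] are worded more loosely than they are used in its proof. Section 3.4 states the readings we adopt, and Appendix C.2 shows that the theorem is false without them. The termination argument itself is Appendix B.

## 2 Data-aware BPMN

We recall the part of the model of [5] that the proofs need.

### 2.1 The Data Schema

**Catalog.** A catalog schema is a finite typed signature $\Sigma$ of constants and unary functions. Each type has a constant $\mathsf{undef}$, and its other elements are called *defined*. A catalog relation with key type $S$ contributes one function $f:S\to S'$, called an *attribute*, for each non-key column. The catalog atom $R(x_0,\dots,x_r)$ abbreviates $x_0\neq\mathsf{undef}\wedge\bigwedge_i x_i=f_i(x_0)$.

**Definition 1.** A *catalog* is a $\Sigma$-structure, possibly infinite, in which $f(x)=\mathsf{undef}\leftrightarrow x=\mathsf{undef}$ holds for every attribute $f$. The schema is *acyclic* if the graph with an edge $S\to S'$ for each attribute $f:S\to S'$ has no cycle.

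We also allow the schema to declare some constants distinct, and to declare a type without attributes *enumerated*. In every catalog, such a type consists exactly of its constants, which are distinct and include a defined one. Booleans and lifecycle states are examples. An *extension* of a catalog is a catalog that contains it as a substructure.

**Repository and cases.** The *repository* consists of finitely many updatable relations. Each *case* has its own values for finitely many *case variables*, written in bold. One of them, $\mathbf{self}$, holds the identifier of the case and is never modified.

**Guards.** A *guard* is a disjunction of conjunctions of equalities, disequalities, possibly negated catalog atoms, and repository atoms. It is *repo-free* if it has no repository atom. (The grammar in [5] also admits negated repository atoms. Over an unbounded repository these are universal statements, which its transition format cannot express. They occur in neither repo-free nor separated guards.)

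**Definition 2.** A guard is *separated* if each disjunct has the form $\chi\wedge R(\bar y)\wedge\xi$, with every part optional, where $R$ is a repository relation, $\chi$ and $\xi$ are repo-free, and $R(\bar y)\wedge\xi$ contains no case variable and no variable of $\chi$.

### 2.2 Updates and Processes

An *update specification* consists of a guard, its *precondition*, and an *effect*. To execute it, one chooses values that satisfy the precondition and applies the effect with these values. There are three kinds of effect.

- *Insert&set* adds a tuple to a repository relation and assigns case variables. Without the insertion it is a *set* rule. Under *multiset insertion* the tuple is always added, whereas under *set insertion* it replaces any tuple with the same key.
- *Delete&set* removes a tuple, which must be present, and assigns case variables.
- A *conditional update* rewrites every tuple of one relation by an if-then-else expression with repo-free tests.

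A *DAB* is a data schema together with a block-structured BPMN process. Tasks and events carry update specifications, and gateways carry Boolean combinations of equalities between case variables and constants. Each case records a lifecycle state for each block.

A DAB is *case-bounded* or *repo-bounded* if a bound on the number of cases or of repository tuples, respectively, is given. It is *case-identifier-agnostic* if no update specification mentions $\mathbf{self}$. A *property* asserts that finitely many distinct cases satisfy given guards. These guards may inspect lifecycle states, and in each disjunct every non-case variable must occur in a repository atom. The property is *separated* if its guards are.

**Example 1.** Take a catalog relation $\mathit{User}(\mathit{Uid},\mathit{Name})$ and a repository relation $\mathit{App}(\mathit{Uid},\mathit{Score})$, as in the hiring process of [5]. The precondition $\mathbf{uid}=\mathsf{undef}\wedge\mathit{App}(u,s)\wedge\mathit{User}(u,n)$ is separated. The property $\mathit{App}(u,s)\wedge\mathit{App}(u,s')\wedge s\ne s'$, which says that some user received two different scores, is not.

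## 3 Parameterized Verification of Safety Properties

### 3.1 Array-Based Systems and Safety Checking

An *array-based system* has finitely many *tables*, each with a list of typed fields. A *snapshot* $s$ over a catalog $M$ gives every table a nonempty set of *rows*, and stores in each row $e$ a tuple $s[e]$ of elements of $M$. Individual variables are modeled by tables declared to have a single row.

A *state formula* has the form $\exists\bar e\,\psi$, where $\bar e$ are row variables and $\psi$ is quantifier-free in the contents $s[e_i]$ and in equalities between rows. The system has an *initial formula* $\iota$, which is the negation of a state formula, and finitely many *transitions*

$$\exists\bar e\,\exists\bar y\,\bigl(\gamma\wedge\forall j\; s'[j]=F\bigr),\tag{1}$$

with one conjunct $\forall j$ per table. A step thus *selects* rows $\bar e$ and *inputs* $\bar y$ from the catalog. The guard $\gamma$ is like $\psi$ but may use $\bar y$. The update $F$ is a tuple of if-then-else terms that may in addition use $s[j]$ and the equalities $j=e_i$. Steps change neither the catalog nor the sets of rows. This format includes the relational artifact systems of [4,5].

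State formulae do not quantify over data. Hence their truth at a snapshot is unaffected by extending the catalog, or by restricting it to a subcatalog that contains the stored values. A step remains a step in every extension.

**Backward reachability.** The procedure uses an operation $\mathsf{QE}$ that turns an existential $\Sigma$-formula $\theta(\bar x)$ into a quantifier-free one such that, for every catalog $M$ and tuple $\bar a$ in $M$,

$$M\models\mathsf{QE}(\theta)(\bar a)\iff N\models\theta(\bar a)\text{ for some extension }N\text{ of }M.\tag{2}$$

In [5] this operation is quantifier elimination in the model completion. It satisfies (2) because every catalog extends to a model of the completion, where $\theta$ and $\mathsf{QE}(\theta)$ agree. Condition (2) determines $\mathsf{QE}(\theta)$ up to equivalence, and Lemma 3 constructs it directly.

Let $\upsilon$ be a state formula, and put $\phi_0=\upsilon$. To obtain $\phi_{n+1}$, substitute each transition into $\phi_n$, distinguish which row variables are equal, apply $\mathsf{QE}$ to the quantifiers $\exists\bar y$, and take the disjunction. This is again a state formula. In round $n=0,1,\dots$, BackReach does the following.

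1. If $\phi_n\wedge\neg\phi_0\wedge\dots\wedge\neg\phi_{n-1}$ is unsatisfiable, it answers *safe*.
2. Otherwise, if $\iota\wedge\phi_n$ is satisfiable, it answers *unsafe*.

Satisfiability refers to all snapshots over all catalogs.

### 3.2 Translating DABs into Array-Based Systems

As in [5, Appendix F], the following translation serves as the formal semantics of a DAB.

Each repository relation becomes a table, in which rows filled with $\mathsf{undef}$ are *blank*. The cases form another table, whose fields are the lifecycle states and the case variables. Initially all fields hold fixed constants, except that $\mathbf{self}$ has different values in different rows. If the cases or the repository tuples are bounded in number, each gets a single-row table instead. In a case-bounded DAB, the finitely many values of $\mathbf{self}$ never change, so we count them as constants.

Every transition selects a case, tests its lifecycle states, and assigns constants to some of them. Case creation and control-flow steps do no more than this, apart from testing gateway conditions. An update specification gives one transition for each disjunct of its precondition:

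- an atom $R(\bar y)$ selects a row $e$ of $R$ with $s[e]=\bar y$;
- an insertion fills a blank row, and under set insertion also blanks the tuple it replaces;
- a deletion blanks a row holding the given tuple;
- a conditional update rewrites all rows of its relation.

A nonatomic task tests its precondition in one transition and applies its effect, a set rule, in another. The translation stores no binding in between. Finally, a property becomes a state formula, its non-case variables being replaced by the fields in which they occur.

### 3.3 Soundness and Completeness Results

**Theorem 1.** *For every array-based system and state formula $\upsilon$, each round of BackReach is effective. If the answer is* unsafe*, then $\upsilon$ is reachable from an initial snapshot over a finite catalog. If $\upsilon$ is reachable from an initial snapshot over any catalog, then the answer is* unsafe*.*

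Applied to translated DABs, this gives Theorems 1 and 2 of [5]. Acyclicity is not required. The proof is in Appendix A.

### 3.4 Termination Results

The conditions that [5] places on update specifications are the following.

- **(C1)** A rule that inserts a tuple has a repo-free precondition.
- **(C2)** A delete&set rule, and a set rule whose precondition is not repo-free, has a separated precondition and assigns all case variables other than $\mathbf{self}$.
- **(C3)** A conditional update has a repo-free precondition, and its effect uses only constants and the fields of the tuple being rewritten.

We make two readings explicit.

- **(R1)** Separation covers the effect. A deleted tuple counts as the repository atom $R(\bar y)$ of each disjunct, and a rule that reads or deletes a tuple assigns only constants and variables of $R(\bar y)\wedge\xi$.
- **(R2)** No gateway compares $\mathbf{self}$ with another variable.

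Reading (R1) is built into the deletion formula on which the original proof works [5, Appendix H.1]. Reading (R2) is needed only for unboundedly many cases, where [5, Section 3.4] means to forbid explicit use of $\mathbf{self}$ altogether.

**Theorem 2 (main theorem).** *Consider a DAB with an acyclic catalog schema that meets one of the following assumptions.*

- *(a) It is case-bounded and repo-bounded, with either insertion semantics.*
- *(b) It is case-bounded, uses multiset insertion, and satisfies (C1)–(C3) and (R1).*
- *(c) It is case-identifier-agnostic, uses multiset insertion, and satisfies (C1)–(C3), (R1) and (R2).*

*Then BackReach terminates on every property.*

Parts (a), (b) and (c) give Theorems 3, 4 and 5 of [5]. The last two are stated there for separated properties only, which excludes the property of Example 1.

All three parts rest on one feature of the transitions. Partition the fields of each table into groups, and call the part of a row that belongs to one group a *cell*. Write $s[c]$ for the content of a cell $c$.

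**Definition 3.** A transition is *join-free* if it selects distinct rows, with cells $c_1,\dots,c_k$ say, and its inputs split into disjoint tuples $\bar y_1,\dots,\bar y_k$ so that:

1. apart from distinctness, its guard is $\bigwedge_i\gamma_i(s[c_i],\bar y_i)$;
2. the new content of $c_i$ is $F_i(s[c_l],\bar y_l)$ for a single index $l=l(i)$;
3. the new content of any other cell $c$ is $F(s[c])$, where $F$ depends only on the table and the group of $c$.

A system is *join-free* if, for some partition of its fields, its step relation is a finite union of join-free transitions.

**Theorem 3.** *BackReach terminates on every state formula in a join-free system over an acyclic schema.*

Appendix B proves Theorem 3, and Appendix C.1 observes that the DABs of Theorem 2 are join-free.

## 4 Conclusion

Termination for the DABs of Theorem 2 follows from a symmetry of their runs. Acyclicity bounds the number of names that a cell carries, and the conditions on updates let each cell be renamed on its own. A property looks at boundedly many values, which can be kept fixed, so it may join tuples freely. We have not treated arithmetic, or the other terminating classes of [4], some of which permit comparisons between tuples. It would be interesting to know whether they admit a similar argument.

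## A Soundness and Completeness of Backward Reachability

The facts in this appendix are essentially known [4,12], and we prove them to keep the paper self-contained. The termination argument uses only Lemmas 1(a) and 2(a).

**Lemma 1.** *Let $s$ be a snapshot over a catalog $M$.*

- *(a) $s$ satisfies $\phi_n$ if and only if, over some extension of $M$, it reaches $\upsilon$ in exactly $n$ steps.*
- *(b) If BackReach answers* safe *in round $n$ and $s$ reaches $\upsilon$, then over some extension of $M$ it does so in fewer than $n$ steps.*

*Proof.* (a) By (2), $s$ satisfies $\phi_{n+1}$ exactly when, over some extension, it has a successor that satisfies $\phi_n$. Steps and state formulae persist in extensions, so the claim follows by induction on $n$.

(b) In a run to $\upsilon$ with at least $n$ steps, the snapshot $n$ steps before the end satisfies $\phi_n$. It therefore satisfies some $\phi_m$ with $m<n$. By (a), the run can be shortened over an extension. Repeat. ∎

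**Lemma 2.**

- *(a) A satisfiable test of BackReach is satisfied by a snapshot with a computably bounded number of rows.*
- *(b) A satisfiable quantifier-free $\Sigma$-formula is satisfied in a finite catalog of computably bounded size.*

*Proof.* (a) A test is the conjunction of a state formula and universal statements about rows. Keep the witnesses of the former and one row of each table, and discard all other rows.

(b) Keep the values of all constants and subterms, and one defined element of each type that has one. If $a$ is kept and $f(a)$ is not, redefine $f(a)$ as a kept defined element. This gives a catalog in which all subterms retain their values. ∎

The next lemma is the unary case of the computation of covers [7,13].

**Lemma 3.** *A formula $\mathsf{QE}(\theta)$ satisfying (2) can be computed.*

*Proof.* Call a term *old* if it contains no quantified variable. Name subterms by further quantified variables and treat disjuncts separately. We may then assume that $\theta$ is an existentially quantified conjunction of literals $u=v$, $u\ne v$ and $f(y)=v$, where $y$ is quantified and $u,v$ are old terms or quantified variables. By distinguishing cases and substituting constants, we may also assume that no quantified $y$ has an enumerated type, and that each comes with the literal $y\neq\mathsf{undef}$.

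Apply the following equivalences as long as possible.

- Drop $y=y$.
- Remove any other equation $y=v$ or $v=y$ by substituting $v$ for $y$.
- Given two literals $f(y)=v$ and $f(y)=w$, replace the second by $v=w$.

This stops, since the second rule removes a quantified variable, the third removes a literal $f(y)=w$, and no rule increases the number of either. If $y\ne y$ occurs, output *false*. Otherwise add $v\ne\mathsf{undef}$ for each literal $f(y)=v$, and output the conjunction of the literals without quantified variables.

The output is a quantifier-free consequence of $\theta$, which gives one direction of (2). Conversely, suppose that it holds of $\bar a$ in $M$. Add a new element for each remaining $y$, and one more to each non-enumerated type. Define $f(y)$ as its literal prescribes, if there is one, and give all other attributes of new elements arbitrary defined values. The result is a catalog extending $M$. The remaining disequalities hold because the new elements are distinct and outside $M$. So $\theta(\bar a)$ holds there. ∎

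*Proof of Theorem 1.* Over fixed finite sets of rows, a test is a quantifier-free $\Sigma$-formula in the stored values. Hence Lemmas 2 and 3 make every round effective.

If the answer in round $n$ is *unsafe*, Lemmas 2(a) and 1(a) give a run with finitely many rows from an initial snapshot to $\upsilon$. That its stored values and inputs form such a run is a quantifier-free statement. By Lemma 2(b), a finite catalog suffices.

Conversely, let $\ell$ be the least length of a run from an initial snapshot to $\upsilon$, over all catalogs. By Lemma 1(b), BackReach does not answer *safe* in any round $n\le\ell$. By Lemma 1(a), $\iota\wedge\phi_\ell$ is satisfiable. So it answers *unsafe*. ∎

## B Termination with Join-Free Transitions

Throughout this appendix the schema is acyclic and the system is join-free.

**Unfolding.** Define a set $U_S$ for each type $S$, by induction along the acyclic graph. An enumerated type keeps its own elements. For any other type $S$, with attributes $f_i:S\to S_i$ for $1\le i\le r$ (possibly $r=0$), let

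$$U_S=\{\mathsf{undef}\}\cup\bigl\{(a,u_1,\dots,u_r)\;:\;a\in\mathbb N,\ u_i\in U_{S_i}\setminus\{\mathsf{undef}\}\bigr\}.$$

Put $f_i(a,u_1,\dots,u_r)=u_i$ and $f_i(\mathsf{undef})=\mathsf{undef}$. We call this structure $U$, and we call the numbers $a$, at any depth of a nested tuple, *names*.

Every finite catalog $M$ embeds in $U$. Give its elements distinct numbers $\#o$. Map $\mathsf{undef}$ and the elements of enumerated types to themselves, and map every other element $o$ to

$$\hat o=\bigl(\#o,\ \widehat{f_1(o)},\dots,\widehat{f_r(o)}\bigr).$$

This map is injective and commutes with the attributes. If we interpret each constant by the image of its value in $M$, then $U$ becomes a catalog extending a copy of $M$.

**Renaming.** A permutation of $\mathbb N$ acts on $U$ by renaming, and this action commutes with the attributes. For a finite set $P\subseteq\mathbb N$, let $G_P$ be the group of permutations that fix $P$ pointwise. Then

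$$\text{the tuples over $U$ with a given list of types fall into finitely many $G_P$-orbits.}\tag{3}$$

Indeed, such a tuple contains at most $d$ names, where $d$ depends only on the types. Fix a set $D$ of $d$ names outside $P$. Some member of $G_P$ moves all names of the tuple into $P\cup D$, and only finitely many tuples of these types use no other names.

**Replaying a step.** Fix values for the constants that make $U$ a catalog, and let $P$ contain all names occurring in them. Every $\pi\in G_P$ is then an automorphism of this catalog, so it preserves guards and commutes with update terms.

For snapshots $s,t$ over $U$, write $s\preceq t$ if there are a table-preserving injection $h$ from the rows of $s$ to the rows of $t$ and, for each cell $c$ of $s$, a permutation $\pi_c\in G_P$ with

$$t[h(c)]=\pi_c\,s[c].$$

Here $h(c)$ is the corresponding cell of the image row. Different cells may use unrelated permutations.

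**Lemma 4.** *If $s\preceq t$ and $s\to s'$ is a step, then there is a step $t\to t'$ with $s'\preceq t'$.*

*Proof.* Suppose that the step uses a join-free transition with cells $c_i$ and inputs $\bar b_i$. Fire the same transition in $t$ with cells $h(c_i)$ and inputs $\pi_{c_i}\bar b_i$. The selected rows are distinct because $h$ is injective. Each conjunct $\gamma_i$ holds because all its arguments have been renamed by the one automorphism $\pi_{c_i}$.

For a selected cell $c_i$ and $l=l(i)$ we get

$$t'[h(c_i)]=F_i\bigl(\pi_{c_l}s[c_l],\,\pi_{c_l}\bar b_l\bigr)=\pi_{c_l}\,s'[c_i].$$

For any other cell $c$ of $s$, the cell $h(c)$ is not selected, so $t'[h(c)]=F(\pi_c\,s[c])=\pi_c\,s'[c]$. Thus $h$ witnesses $s'\preceq t'$. ∎

We use Dickson's lemma [10]: every infinite sequence of vectors in $\mathbb N^k$ has terms $v_m\le v_n$, componentwise, with $m<n$. To see this, pass to an infinite nondecreasing subsequence in each coordinate in turn.

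*Proof of Theorem 3.* Suppose that BackReach runs forever. By Lemma 2(a), for each $n$ there is a snapshot $s_n$ with finitely many rows such that

$$s_n\models\phi_n\qquad\text{and}\qquad s_n\not\models\phi_m\ \text{ for all }m<n.\tag{4}$$

By Lemma 1(a), over some extension of its catalog there is a run $\rho_n$ of $n$ steps from $s_n$ to $\upsilon$. The constants and the finitely many stored values and inputs of $\rho_n$ generate a subcatalog, which is finite by acyclicity. After unfolding it, we may regard $\rho_n$ as a run over $U$. These changes of catalog preserve (4).

Let $\bar p_n$ list the values of the constants for $\rho_n$, followed by the contents of the rows that witness $\upsilon$ at the end of $\rho_n$. All $\bar p_n$ have the same list of types. By (3), infinitely many lie in one $G_\emptyset$-orbit. Keep only these $n$, and rename each $\rho_n$, together with its constants, so that all $\bar p_n$ equal one tuple $\bar p$. The runs are now over the same catalog, and (4) still holds. Let $P$ be the set of names in $\bar p$.

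Classify rows by their table and by the $G_P$-orbits of their cells. By (3) there are finitely many classes. Count the rows of $s_n$ in each class. Dickson's lemma gives $m<n$ such that no count of $s_m$ exceeds the corresponding count of $s_n$. This means that $s_m\preceq s_n$.

Let $s$ be the last snapshot of $\rho_m$. By Lemma 4, applied $m$ times, $s_n$ reaches in $m$ steps a snapshot $t$ with $s\preceq t$. The rows that witness $\upsilon$ in $s$ contain only names from $P$, so their images in $t$ have exactly the same contents. The injection also preserves equalities and disequalities between rows. Hence $t\models\upsilon$. Lemma 1(a) now gives $s_n\models\phi_m$, contradicting (4). ∎

## C Termination Results for DABs

### C.1 Translated Updates Are Join-Free

*Proof of Theorem 2.* By Theorem 3, it suffices to check Definition 3.

In part (a), a snapshot is a tuple of fixed length. Regard it as a single cell. Every transition is then join-free.

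In parts (b) and (c), each repository row is one cell. A case has a cell for its lifecycle states and a cell $d$ for its variables other than $\mathbf{self}$. In part (c) it has a third cell for $\mathbf{self}$, which in part (b) is a constant. The lifecycle cell is always tested by itself and updated from its own content, and $\mathbf{self}$ is never written. The remaining tests and assignments are as follows.

- **Gateways.** Put the condition in disjunctive normal form. In part (b), each disjunct is a test on $d$. In part (c), by (R2), it splits into a test on $d$ and a test on $\mathbf{self}$.
- **Set and insert&set rules with a repo-free disjunct.** Attach the disjunct and all inputs to $d$. The new content of $d$ and the inserted tuple are computed from these. Under multiset insertion, the receiving row is only tested for being blank, and no other repository row changes. By (C1), this covers all insertions.
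- **Rules that read or delete a row $r$.** By (C2) and (R1), the disjunct is $\chi\wedge R(\bar y)\wedge\xi$, and a deleted row holds $\bar y$, so it can also serve as the row that is read. Attach $\chi$ and its inputs to $d$. Attach $s[r]=\bar y\wedge\xi$ and its inputs to $r$. The two sets of inputs are disjoint. All of $d$ is overwritten by constants and inputs attached to $r$, and $r$ is kept or blanked.
- **Conditional updates.** Attach the precondition and its inputs to $d$. By (C3), each row of the relation is rewritten from its own content.

The first half of a nonatomic task has one of these guards and changes only lifecycle states. Its second half is a set rule with no precondition. Thus every transition is a finite union of join-free ones. ∎

### C.2 The Two Readings Are Necessary

**Proposition 1.** *Theorem 2 becomes false if either (R1) or (R2) is omitted, even for separated properties.*

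*Proof.* Both examples have no catalog relations, a constant $c\ne\mathsf{undef}$, and a binary repository relation $E$. In a run from an initial snapshot, their rules only ever write $\mathsf{undef}$ to data fields. The properties below are therefore unreachable, and BackReach never answers *unsafe*.

For every $n\ge1$ we give a snapshot that reaches the property but needs at least $n$ steps over every extension. By Lemma 1(b), BackReach then never answers *safe* either. In these snapshots, $E$ holds the edges of a path $a_n\to\dots\to a_1\to a_0=c$ through distinct defined values.

*Without (R1).* A single case repeats an atomic task, leaving the loop as soon as $\mathbf u\ne\mathbf v$. The task has the separated precondition $z=\mathbf x\wedge E(y_1,y_2)$ and the effect

$$\mathtt{DEL}\ \langle y_1,y_2\rangle\ \mathtt{FROM}\ E\ \ \mathtt{AND\ SET}\ \mathbf u=z,\ \mathbf v=y_1,\ \mathbf x=y_2 .$$

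All case variables other than $\mathbf{self}$ are assigned, so (C1)–(C3) hold. The property is $\mathbf u=\mathbf v\wedge\mathbf x=c$. Start with $\mathbf x=a_n$ and the task enabled. Picking a tuple that does not begin with $\mathbf x$ makes $\mathbf u\ne\mathbf v$ for good. So the property is reached only by following all $n$ edges.

*Without (R2).* Let all values have the type of case identifiers, and add a unary repository relation $A$. A case has variables $\mathbf v,\mathbf x$ and performs the following steps, ending early if a gateway test fails.

1. Load an element of $A$ into both variables, and test $\mathbf v=\mathbf{self}$ at a gateway.
2. Load an edge of $E$ into $(\mathbf v,\mathbf x)$, and test $\mathbf v=\mathbf{self}$ again.
3. Insert $\mathbf x$ into $A$.

No update specification mentions $\mathbf{self}$, and (C1)–(C3) and (R1) hold. The property is $A(c)$. Start with newly created cases $a_1,\dots,a_n$, and with $A$ holding $a_n$ and $n$ blank rows. Only case $a_i$ can insert $a_{i-1}$, and it can do so exactly once $a_i$ has appeared in $A$. So $n$ insertions are necessary and sufficient. ∎
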